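# Extrapolating Shifts to Zero Lag: Efficient Identification of Superposed, Locally Interacting Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shift autoencoders learn steering vectors from differences between embeddings. Their guarantee requires a linear representation, continuous shifts, no more varying concepts than dimensions, and an exact solution of an $\ell_0$ problem. We remove these requirements in a model where each pair has a known *lag*, such as an edit rate or a distance within a document. Along the lag, $m$ concepts change one at a time by a Markov process whose updates each consult few concepts. Their initial distribution is arbitrary, and the embedding may contain low-order nonlinear interactions.

Suppose that single-concept shifts have norm at most one and occur at inverse-polynomial rates. Suppose also that, up to sign, their inner products are at least a constant $\rho$ within a concept and at most $\mu$ across concepts. We recover, for each concept, a vector with cosine at least $\rho-\varepsilon$ with all of its shifts. If $\mu\le m^{-c}$, this takes polynomial time, even when $m$ is any power of the dimension, nearly all concepts change in each pair, and there is independent noise of unknown law. For constant $\mu<\rho^2$ it takes quasi-polynomial time, which we show is necessary, and polynomial time for noiseless short-lag pairs with bounded interference.

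## 1 Introduction

A steering vector for a large language model (LLM) is usually computed from pairs of texts that differ in one known concept (Rimsky et al., 2024). Such pairs are expensive. Joshi et al. (2025) ask whether cheap pairs, such as two sentences from one article, can replace them, although many unknown concepts then change at once. Their sparse shift autoencoder (SSAE) identifies steering vectors when the embedding is a linear, injective function of the varying concepts.

Cheap pairs are where this hypothesis is least plausible. A large corpus varies far more concepts than the embedding has dimensions. Many of these concepts are discrete, they influence each other, and their effect depends on context. The guarantee also concerns the global optimum of an $\ell_0$ problem, and comes with no efficient algorithm.

Cheap pairs do carry information that an SSAE discards: we know how far apart the two sentences were, or how heavily a text was edited. We show that, under local concept dynamics, this number can substitute for single-concept pairs. A signed combination of statistics at several lags reproduces the statistics of single-concept shifts, even if the data contain no such shift. The idea develops an informal remark in the appendix of Joshi et al., that varying levels of sparsity help to isolate single concepts.

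This work makes three contributions:

1. It reduces moment estimation for single-concept shifts to sampling multi-concept shifts at known lags.
2. It recovers well-separated steering vectors from these moments, with and without a linear representation, and with no requirement of sparsity or injectivity.
3. It shows that the number of lags must grow as concepts become rare, and that a quasi-polynomial cost is unavoidable in the general case.

## 2 Problem formulation

A text has $m\ge2$ concepts $c=(c_1,\dots,c_m)$, which may be discrete or continuous. Each pair of texts has its own unobserved *context* $\omega$, drawn from an arbitrary distribution. The context determines the first concept vector $c(0)$, the update rules below, and a map $F$ from concept vectors to embeddings in $\mathbb R^d$.

Each concept has an independent Poisson clock of rate one. When clock $j$ rings, a set $X\subseteq[m]$ and a function $\psi$ are drawn afresh from a law depending only on $(j,\omega)$. Then $c_j$ is replaced by $\psi(c_X)$, which may equal $c_j$. At lag $s$ we observe the shift
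$$\delta_s=D_s+\eta,\qquad D_s=F(c(s))-F(c(0)).$$
The noise $\eta$ is independent of everything else. Its law is unknown and does not depend on $s$.

**Assumption 1 (Local updates).** For some $\Delta\ge1$, every update rule satisfies $\mathbb E[e^{|X|/\Delta}\mid\omega]\le e$.

This holds whenever $|X|\le\Delta$. It covers nonlinear causal mechanisms with boundedly many parents, including cycles, and Glauber dynamics on bounded-degree graphs at any temperature. It also covers an editor that moves each concept to an arbitrary target value, independently with probability $1-e^{-s}$. Dependence through the context is unrestricted.

**Assumption 2 (Low-order interactions).** For some $b\ge m$ and every context, $F(c)=\sum_{Y\subseteq[m]}F_Y(c_Y)$ with
$$\sum_{Y\neq\emptyset}e^{|Y|/\Delta}\sup|F_Y|\le b .$$

The linear representation hypothesis (LRH) is the case $F(c)=Ac$. If $c\in[0,1]^m$ and the columns of $A$ have norm at most one, then $b=em$ works. Polynomials of bounded degree with polynomially bounded coefficients have $b=\mathrm{poly}(m)$.

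**Main goal.** Define the *single-concept shift measure* on $\mathbb R^d\setminus\{0\}$ by
$$\nu(E)=\sum_{j=1}^m\Pr\big(\text{one update of concept $j$ in $c(0)$ moves $F$ by a vector in }E\big).$$
Its mass is at most $m$. We assume the embedding is scaled so that $\nu$ is carried by the unit ball, and write $\nu(f)=\int f\,d\nu$. Supervised methods average labelled draws from $\nu$. We want comparable vectors with neither labels nor draws from $\nu$.

**Key idea.** For a polynomial $f$ with $f(0)=0$, the number $\nu(f)$ is the derivative of $\mathbb Ef(D_s)$ at $s=0$. This function is controlled in a complex neighbourhood of $[0,\infty)$ whose width does not shrink with $m$. Its derivative at zero can therefore be computed from lags far larger than $1/m$.

## 3 Extrapolation to zero lag

**Proposition 1 (Identifiability of single-concept shifts).** *Under Assumptions 1 and 2, if $\eta$ has all moments, the laws of $\delta_s$ on any nonempty open interval of lags determine $\nu$.*

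For a quantitative version, fix an integer *order* $t\ge1$ and put $p=4t+8$. From now on we assume $(\mathbb E|\eta|^p)^{1/p}\le b$. The *interference* is a number $K\ge2$ such that, at every lag used,
$$\frac1m\int\mathbb E\,|\langle a,\delta_s\rangle|^p\,d\nu(a)\le K^p .$$
It bounds the readout of a whole shift along a single-concept shift, and can be much smaller than $|\delta_s|$. The value $K=3b$ is always valid.

**Definition 1.** A task is *solvable at order $t$ with budget $Q$* if a randomized algorithm solves it with probability at least $0.9$ from each of the following kinds of data.

- **Far pairs.** Fix any window $0<\tau<\tau'$. The algorithm selects $O(t\log(tb)+\log Q)$ lags in $[\tau,\tau']$ and uses $(Q(tb)^t)^{O(1)}$ samples and operations. The constants depend only on $\tau,\tau',\Delta$.
- **Near pairs.** The lags are $h,2h,\dots,4L^2h$, where $L=\lceil C(t\log(tb)+\log(Q/h))\rceil$ and $16e\Delta L^2h\le1$. If $\eta=0$, the algorithm uses $(Q/h)^CK^{Ct}$ samples and operations. With noise, $K$ is replaced by $tK$. Here $C$ is absolute.

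We count arithmetic operations and treat eigendecomposition and linear programming as polynomial-time primitives. Algorithms are given the parameter bounds and told whether noise is present. They are not given the number of steering vectors.

Define the norm
$$\|x\|_*=\Big(\frac1m\int\langle a,x\rangle^{2t}d\nu(a)\Big)^{1/2t}+\frac{|x|}b .$$
For $\Gamma\ge1$, call $f(x)=\langle T,x^{\otimes n}\rangle$ *$\Gamma$-admissible* if $1\le n\le2t+4$, $\|T\|_F\le1$, and $|f(x)|\le\Gamma\|x\|_*^n$ for all $x$.

**Proposition 2 (Simulating single-concept pairs).** *Under Assumptions 1 and 2, estimating $\nu(f)$ within $\alpha\in(0,1)$, with failure probability $\beta$, is solvable at order $t$ with budget $\Gamma/(\alpha\beta)$ for every $\Gamma$-admissible $f$. Each evaluation of $f$ or addition of two shifts counts as one operation.*

**Compressed features.** We will need $t$ as large as $\log m$, so we cannot store $x^{\otimes t}$. We use the nested projections of Li and Liu (2022). Fix $\zeta>0$ and set $\Phi_0=1$. For $r=1,\dots,t$:

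1. Put $\Psi_r(x)=\Phi_{r-1}(x)\otimes x$.
2. Use Proposition 2 to form a symmetric estimate $\hat S_r$ of $S_r=\nu(\Psi_r\Psi_r^\top)$.
3. Let the columns of $U_r$ be the orthonormal eigenvectors of $\hat S_r$ with eigenvalue at least $\zeta$. Put $\Phi_r=U_r^\top\Psi_r$.

The steering vectors are then extracted from a randomly reweighted second moment of $\Phi=\Phi_t$.

## 4 Identifiability analysis

We first treat concepts with fixed directions, as under the LRH, and then let the direction depend on context. Throughout, $\lambda,\varepsilon,\rho\in(0,1]$.

**Assumption 3 (Fixed directions).** The measure $\nu$ is carried by the lines through unit vectors $u_1,\dots,u_M$, with $M\le m$. The moments $\lambda_{i,n}=\int_{\mathbb Ru_i}|a|^nd\nu$ satisfy $\lambda_{i,2t+2}\ge\lambda$. The matrix $G=(\langle u_i,u_j\rangle^t)_{ij}$ satisfies $G\succeq\gamma I$ with $\gamma>0$.

At $t=1$, the last condition is the injectivity assumed by Joshi et al. For larger $t$ it permits linear dependencies, such as those among English→French, English→German and French→German. If $|\langle u_i,u_j\rangle|\le\mu<1$ for $i\ne j$, it holds with $\gamma=1/2$ once $m\mu^t\le1/2$.

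**Theorem 1 (Recovery up to permutation and sign).** *Under Assumptions 1–3, the following is solvable at order $t$ with budget $bdt/(\lambda\gamma\varepsilon)$: find $M$ and, up to permutation, estimate every $\pm u_i$ and every $\ell_i^2=\lambda_{i,2t+2}/\lambda_{i,2t}$ within $\varepsilon$.*

If all shifts along $u_i$ have the same length, as for a binary concept, that length is $\ell_i$. The steering strength is then identified too.

**Recovery without a linear representation.** We now ask only that shifts of the same type resemble each other. A type is a kind of change, such as flipping one binary concept.

**Assumption 4 (Context-dependent directions).** We have $\nu=\nu_1+\dots+\nu_M$ with $M\le m$. Each $\nu_i$ has mass at least $\lambda$ and is carried by $C_i\cup-C_i$, where $C_i$ lies in the unit ball and $\langle a,a'\rangle\ge\rho$ for all $a,a'\in C_i$. With $\theta=\lambda\rho^t$, the overlap between types satisfies
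$$\chi:=\Big(\sum_{i\ne j}\iint\langle a,a'\rangle^{2t}d\nu_i(a)\,d\nu_j(a')\Big)^{1/2}\le\frac{\varepsilon\rho^4\theta^2}{10^{12}m^3t^3d}.$$

If inner products across types are at most $\mu$ in absolute value, then $\chi\le m\mu^t$. The last condition therefore holds for large $t$ whenever $\mu<\rho^2$.

**Theorem 2 (Steering without the LRH).** *Under Assumptions 1, 2 and 4, the following is solvable at order $t$ with budget $bdt/(\theta\varepsilon)$: output exactly $M$ unit vectors such that, up to permutation and signs, the $i$-th vector $v_i$ is within $\varepsilon$ of a normalized weighted mean of $C_i$. In particular,*
$$\cos(v_i,a)\ge\rho-\varepsilon\qquad\text{for every }a\in C_i .$$

The output thus has the form of a supervised steering vector: it is a mean of single-concept shifts of one type, although the weights need not be uniform.

**Proof sketch.** The kernel $\langle a,a'\rangle^t$ on $L^2(\nu)$ is nearly block diagonal, with one block per type, and $\Phi$ reproduces it. Reweighting $\nu$ by a random quadratic separates each block's leading eigenvalue from all other eigenvalues. An isolated eigenvalue has an eigenfunction concentrated on one type, and the square of that eigenfunction serves as a label. Appendix A gives the full proofs.

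**Corollary 1.** *Let Assumptions 1 and 2 hold with $\Delta=O(1)$, and let $b,d,1/\lambda,1/\varepsilon\le\mathrm{poly}(m)$. Suppose $\nu$ splits into types as in Assumption 4, with $\rho$ constant and with the overlap condition replaced by a bound $\mu$ on absolute inner products across types. The conclusion of Theorem 2 is attained at the following costs.*

| Separation | Data | Samples and time |
|---|---|---|
| $\mu\le m^{-c}$, constant $c>0$ | any fixed window, unknown noise | $\mathrm{poly}(m)$ |
| constant $\mu<\rho^2$ | near pairs, $m^{-O(1)}\le h\le c'/\log^4m$ for a small constant $c'$, no noise, $K=O(1)$ | $\mathrm{poly}(m)$ |
| constant $\mu<\rho^2$ | any fixed window, unknown noise | $m^{O(\log m)}$ |

*The same costs hold for Theorem 1, with $\mu=\max_{i\ne j}|\langle u_i,u_j\rangle|$ and $\rho^2$ replaced by $1$.*

*Proof.* Take $t=O(1)$ in the first row and $t=O(\log m)$ in the others. ∎

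Random unit vectors have $\mu=O(\sqrt{\log m/d})$, so the first row allows $m$ to be any fixed power of $d$. For $\tau=5$, more than 99% of the concepts are updated in an average pair. The second row requires no randomness in the directions.

## 5 Limits of extrapolation

An SSAE receives a single distribution of shifts. In our model, no fixed finite set of such distributions is enough.

**Proposition 3 (Lags are needed).** *For every finite set of positive lags, there are two noiseless linear models in $\mathbb R^2$ that satisfy Assumptions 1–3 with $t=2$ and some $\lambda,\gamma>0$, have the same shift distribution at each of these lags, and have different sets of steering directions.*

The third row of Corollary 1 is also optimal, up to the constant in the exponent.

**Proposition 4 (Quasi-polynomial cost is needed).** *For large $m$, there are two linear models with independent concepts, $d=O(\log m)$, $\lambda=\rho=1$, $\mu\le1/2$ and noise $\mathcal N(0,m^4I)$ with the following properties. Some direction of the first is at least $60^\circ$ from all directions of the second. Distinguishing the models requires $m^{\Omega(\log m)}$ shifts, even at adaptively chosen lags.*

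**Limitations.** Our model does not contain that of Joshi et al., who need no lags and allow more general sets of concepts to change together. We require known lags, single-concept updates, and noise whose law does not depend on the lag. Whether real documents satisfy this approximately is an empirical question that we do not test. The polynomials are large, and we make no claim about gradient training of SSAEs.

## 6 Related work

**Identifiability from changes.** Paired or temporal changes identify latent variables in Locatello et al. (2020), Klindt et al. (2021) and Ahuja et al. (2022). Joshi et al. (2025) bring this approach to steering, using a sparsity argument of Lachapelle et al. (2023). Nelson et al. (2026) study the identifiability of sparse autoencoders under approximate restricted isometry. Our focus is on sample and time bounds in superposition, including for dense shifts.

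**Dictionary learning and ICA.** Efficient overcomplete independent component analysis (ICA) assumes independent sources (Goyal et al., 2014). Dictionary learning permits some dependence, but assumes sparse codes and conditions on their moments or supports (Barak et al., 2015; Awasthi and Vijayaraghavan, 2018). Ribot et al. (2025) relax independence for invertible mixing. All of these use one fixed vector per component. The relation between cumulants and jump moments is classical for compound Poisson laws, and Anderson et al. (2014) use it for learning mixtures. The last step of Theorem 1 is simultaneous diagonalization (Leurgans et al., 1993). Proposition 4 adapts a pigeonhole argument of Regev and Vijayaraghavan (2017).

**Implicit moments.** Nested projections are due to Li and Liu (2022). Diakonikolas and Kane (2024) generalize them to finitely supported measures whose moment tensors have unbiased estimators of bounded covariance. Our Lemma 3 allows arbitrary $\nu$ and needs control only of readouts along $\nu$.

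**Extrapolation.** The closest precedent for Proposition 2 is Stilck França et al. (2024), who learn local quantum generators from measurements of known qubits by polynomial interpolation in time. Our near design follows their use of Markov's inequality. Here the coordinates themselves are unknown and superposed. Lemma 1 adapts the standard analyticity estimate for lattice dynamics (Bratteli and Robinson, 1997).

## 7 Conclusion

Under local concept dynamics, multi-concept shifts at known lags give efficient access to the moments of single-concept shifts. For well-separated concepts, these moments yield steering vectors without injectivity, sparsity or exact linearity. The main open question is how much survives when lags are known only approximately.

## Impact Statement

This work is theoretical. Its assumptions should be checked on the model and corpus at hand before its guarantees are used to support a safety claim.

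## References

- Ahuja, Hartford, Bengio (2022). Weakly supervised representation learning with sparse perturbations. NeurIPS.
- Anderson, Belkin, Goyal, Rademacher, Voss (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT.
- Awasthi, Vijayaraghavan (2018). Towards learning sparsely used dictionaries with arbitrary supports. FOCS.
- Barak, Kelner, Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. STOC.
- Bratteli, Robinson (1997). *Operator Algebras and Quantum Statistical Mechanics 2*. Springer.
- Diakonikolas, Kane (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Goyal, Vempala, Xiao (2014). Fourier PCA and robust tensor decomposition. STOC.
- Joshi, Dittadi, Lachapelle, Sridhar (2025). Sparse shift autoencoders for identifying concepts from large language model activations. arXiv:2502.12179.
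- Klindt et al. (2021). Towards nonlinear disentanglement in natural data with temporal sparse coding. ICLR.
- Lachapelle et al. (2023). Synergies between disentanglement and sparsity. ICML.
- Leurgans, Ross, Abel (1993). A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl.
- Li, Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. STOC.
- Locatello et al. (2020). Weakly-supervised disentanglement without compromises. ICML.
- Nelson, Karaletsos, Locatello (2026). Toward identifiable sparse autoencoders. arXiv:2605.31245.
- Regev, Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. FOCS.
- Ribot, Seigal, Zwiernik (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
- Rimsky et al. (2024). Steering Llama 2 via contrastive activation addition. ACL.
- Stilck França, Markovich, Dobrovitski, Werner, Borregaard (2024). Efficient and robust estimation of many-qubit Hamiltonians. Nature Communications; arXiv:2205.09567.

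## A Theory

### A.1 Moments are analytic in the lag

**Lemma 1.** *Let $f(x)=\langle T,x^{\otimes n}\rangle$ with $n\ge1$ and $\|T\|_F\le1$, and let $R=1/(2e\Delta)$. Then $g(s)=\mathbb Ef(D_s)$ extends to an entire function, $g'(0)=\nu(f)$, and*
$$|g^{(k)}(s)|\le(2b)^n\,k!\,R^{-k}\qquad\text{for all }s\ge0,\ k\ge0.$$

*Proof.* Fix $\omega$. For a function $\varphi$ of $c$, let $\|\varphi\|_\kappa$ be the infimum of $\sum_Ye^{\kappa|Y|}\sup|\varphi_Y|$ over decompositions $\varphi=\sum_Y\varphi_Y(c_Y)$. By Assumption 2 and multilinearity, $\varphi(c)=f(F(c)-F(c(0)))$ satisfies $\|\varphi\|_{1/\Delta}\le(2b)^n$.

The generator of the process is
$$\mathcal L\varphi(c)=\sum_j\mathbb E\big[\varphi(c\text{ with }c_j\leftarrow\psi(c_X))-\varphi(c)\big].$$
Only indices $j\in Y$ contribute to $\mathcal L\varphi_Y$. For each such $j$, the term with a given $X$ depends on $c_{Y\cup X}$ and is bounded by $2\Pr(X)\sup|\varphi_Y|$. For $0\le\kappa'<\kappa\le1/\Delta$, Assumption 1 gives
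$$\|\mathcal L\varphi\|_{\kappa'}\le\sum_Y2e|Y|e^{\kappa'|Y|}\sup|\varphi_Y| .$$
Since $ye^{-uy}\le1/(eu)$, it follows that $\|\mathcal L\varphi\|_{\kappa'}\le2\|\varphi\|_\kappa/(\kappa-\kappa')$.

Apply this $k$ times, with steps of size $1/(k\Delta)$:
$$\sup|\mathcal L^k\varphi|\le(2k\Delta)^k(2b)^n\le k!R^{-k}(2b)^n .$$
Now $g^{(k)}(s)=\mathbb E[\mathcal L^k\varphi(c(s))]$, which gives the bound and the value of $g'(0)$. Finally, $g$ is entire because $\mathcal L$ has norm at most $2m$ on bounded functions. ∎

### A.2 Proofs of Propositions 1 and 2

**Removing the noise.** For a random vector $Z$ with independent copies $Z_1,Z_2,\dots$, put
$$\mathcal C_f(Z)=\sum_{r=1}^n\frac{(-1)^{r-1}}r\binom nr\,\mathbb Ef(Z_1+\dots+Z_r).$$
By the moment–cumulant formula, $\mathbb Ef(Z_1+\dots+Z_r)$ is a polynomial in $r$ of degree at most $n$ with no constant term. Its linear coefficient is the pairing of $T$ with the $n$-th cumulant of $Z$. By Lagrange interpolation at $0,\dots,n$, that coefficient is $\mathcal C_f(Z)$. Cumulants add over independent sums, so
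$$\mathcal C_f(\delta_s)=g(s)+\mathcal C_f(\eta),\qquad\text{where now }g(s)=\mathcal C_f(D_s).\tag{1}$$

A sum of $r$ copies of $D_s$ is an instance of our model, with $b$ replaced by $rb$ and $\nu$ by $r\nu$. Also $\sum_{r\ge1}(-1)^{r-1}\binom nr=1$. By Lemma 1, $g$ is entire and
$$g'(0)=\nu(f),\qquad|g^{(k)}(s)|\le Bk!R^{-k}\quad(s\ge0),\qquad B=(4nb)^n.\tag{2}$$
When $\eta=0$ we use $g(s)=\mathbb Ef(\delta_s)$ instead, which also satisfies (2).

*Proof of Proposition 1.* By (1), the data determine $g'$ on an interval, hence everywhere. They therefore determine all moments of $\nu$ of positive degree. These determine the compactly supported measure $|a|^2\nu$, and hence $\nu$. ∎

**Lemma 2.** *For each design, one can compute weights $w_l$ on its lags $s_l$, summing to zero, such that every entire $g$ with the derivative bounds in (2) satisfies the following.*

- *Near pairs: $\sum|w_l|\le1/h$ and $|g'(0)-\sum w_lg(s_l)|\le B2^{-L}/h$.*
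- *Far pairs, with $L+1$ lags: $\sum|w_l|\le C^{L+1}$ and $|g'(0)-\sum w_lg(s_l)|\le CBq^L$. Here $C$ and $q<1$ depend only on $\tau,\tau',\Delta$.*

*Proof. Near pairs.* Let $P$ have degree at most $L$. On $[0,4L^2h]$, Markov's inequality gives $\sup|P'|\le\sup|P|/(2h)$. Every point of this interval is within $h$ of a lag, so $\sup|P|\le2\max_l|P(s_l)|$. Thus $|P'(0)|\le\max_l|P(s_l)|/h$.

By duality there are weights with $\sum|w_l|\le1/h$ and $\sum w_lP(s_l)=P'(0)$ for all such $P$. A linear program finds them. Since $4L^2h\le R/2$, the Taylor polynomial of $g$ of degree $L$ is within $B2^{-L}$ of $g$ at all lags. This gives the error bound.

*Far pairs.* Taylor expansion at the nearest point of $[0,\infty)$ gives $|g|\le4B$ on the region $\operatorname{Re}s\ge-R/2$, $|\operatorname{Im}s|\le R/2$. Put
$$\bar s=\frac{\tau+\tau'}2,\qquad s(y)=\bar s+\frac{2R}\pi\operatorname{artanh}y,\qquad r_0=\tanh\frac{\pi\bar s}{2R},\qquad r_2=\tanh\Big(\frac{\pi\bar s}{2R}+\frac\pi4\Big),$$
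and $r_1=(r_0+r_2)/2$. Then $s(-r_0)=0$, and $s$ maps the disc $|y|\le r_2$ into the region above.

Choose $\sigma>0$ so small that $s([-\sigma,\sigma])\subseteq[\tau,\tau']$ and $q=(r_1+\sigma)/(r_2-\sigma)<1$. Let $P$ interpolate $g\circ s$ at $L+1$ equally spaced points $y_l$ spanning $[-\sigma,\sigma]$, and take $s_l=s(y_l)$. Hermite's remainder formula on the circle $|y|=r_2$ gives
$$|g(s(y))-P(y)|\le\frac{4Br_2}{r_2-r_1}\,q^{L+1}\qquad(|y|\le r_1).$$
On the same disc, the absolute values of the Lagrange basis polynomials sum to at most
$$\Big(\frac L\sigma\Big)^L\sum_{l=0}^L\frac1{l!(L-l)!}\le\Big(\frac{2e}\sigma\Big)^L.$$
Define the weights by $\sum w_lg(s_l)=P'(-r_0)/s'(-r_0)$. Cauchy's estimate at $-r_0$ gives both bounds.

In both designs the formula is exact for constants, so the weights sum to zero. ∎

*Proof of Proposition 2.* Choose $L$ as in Definition 1, so that the error in Lemma 2 is at most $\alpha/2$. Apply the weights to empirical estimates of $\mathcal C_f(\delta_s)$, or of $\mathbb Ef(\delta_s)$ if $\eta=0$. The constant in (1) cancels.

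By Jensen's inequality, the $L^p$ norm of $\|\delta_s\|_*$ is at most $K+3\le3K$. Since $2n\le p$, one sample of the statistic has $L^2$ norm at most $\Gamma(3K)^n$ without noise, and at most $2^n\Gamma(3nK)^n$ with noise. Chebyshev's inequality and the bounds on $\sum|w_l|$ give the stated costs. For far pairs, use $K=3b$. ∎

### A.3 The compressed features

The features must approximate the kernel $\langle a,a'\rangle^t$ on single-concept shifts. They must also stay small on the much longer shifts that we observe.

**Lemma 3.** *Let $\zeta\le\min(1,\nu(\mathbb R^d))$, and suppose $\|\hat S_r-S_r\|\le\alpha\le\zeta/(6b^2)$ at each stage so far. Then:*

1. *$N_r:=\nu(\Phi_r\Phi_r^\top)\succeq(\zeta/2)I$, and $\Phi_r$ has at most $2m/\zeta$ coordinates.*
2. *$|\Phi_r(x)|\le(2m/\zeta)\|x\|_*^r$ for all $x$.*
3. *The kernel $E_r(a,a')=\langle a,a'\rangle^r-\langle\Phi_r(a),\Phi_r(a')\rangle$ has operator norm at most $2r\zeta$ on $L^2(\nu)$. The same holds on $\bigoplus_iL^2(\nu_i)$ for any splitting $\nu=\sum\nu_i$.*

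*Proof.* The vector $\Phi_r(x)$ is the image of $x^{\otimes r}$ under a matrix with orthonormal rows. Hence $|\Phi_r(a)|\le1$ on the unit ball.

*Part 1.* We have $N_r=U_r^\top S_rU_r\succeq(\zeta-\alpha)I$ and $\operatorname{tr}N_r\le m$. The case $r=0$ follows from the condition on $\zeta$.

*Part 2.* Fix $x$, and let
$$V_r=\int\langle\Phi_r(a),\Phi_r(x)\rangle^2d\nu(a).$$
Then $V_0\le m$, and $|\Phi_r(x)|^2\le2V_r/\zeta$ by part 1. Put $y=\Psi_r(x)$ and $P=U_rU_r^\top$. The projection $P$ commutes with $\hat S_r$, and $\hat S_r\succeq-\alpha I$. Therefore
$$V_r=y^\top PS_rPy\le y^\top\hat S_ry+2\alpha|y|^2\le y^\top S_ry+3\alpha|y|^2.$$
The last term is at most $V_{r-1}|x|^2/b^2$.

For the first term, set $q(a)=\langle\Phi_{r-1}(a),\Phi_{r-1}(x)\rangle^2$. Then $\nu(q)=V_{r-1}$ and $q\le2V_{r-1}/\zeta$. Hölder's inequality for the measure $q\nu$ gives
$$y^\top S_ry=\int q\,\langle a,x\rangle^2d\nu\le V_{r-1}\Big(\frac{2m}\zeta\Big)^{1/t}\Big(\frac1m\int\langle a,x\rangle^{2t}d\nu\Big)^{1/t}.$$
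Thus $V_r\le(2m/\zeta)^{1/t}\|x\|_*^2V_{r-1}$. Iterating $r\le t$ times proves part 2.

*Part 3.* We have $E_0=0$ and
$$E_r(a,a')=\langle a,a'\rangle E_{r-1}(a,a')+\langle(I-P)\Psi_r(a),(I-P)\Psi_r(a')\rangle .$$
The second kernel has operator norm $\|(I-P)S_r(I-P)\|\le\zeta+\alpha\le2\zeta$. Multiplying a kernel $E$ by $\langle a,a'\rangle$ does not increase its norm. Indeed, for test functions $e,e'$, the bound $|a|\le1$ gives
$$\Big|\sum_k\langle a_ke,E(a_ke')\rangle\Big|\le\|E\|\sum_k\|a_ke\|\|a_ke'\|\le\|E\|\|e\|\|e'\|.$$
Induction proves part 3. ∎

By part 2, the entries of $\Psi_r\Psi_r^\top$ are admissible with $\Gamma=(2m/\zeta)^2b^4$. So are the entries of $\Phi\Phi^\top\otimes x^{\otimes k}$ for $k\in\{0,2,4\}$. There are $\mathrm{poly}(m,d,t,1/\zeta)$ such entries, and each can be evaluated in that much time.

Use fresh samples at each stage and a union bound. With budget $\mathrm{poly}(b,d,t,1/\zeta,1/\alpha)$ and probability $0.99$, Lemma 3 applies and we know the tensors
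$$\nu(\Phi\Phi^\top\otimes a^{\otimes k}),\qquad k=0,2,4,\tag{3}$$
within $\alpha/2$ in Frobenius norm. We condition on this event below. Replacing a budget by a fixed power changes only the constants in Definition 1.

### A.4 Proof of Theorem 1

Take $\zeta=\gamma\lambda/(4t)$. Let $V$ have columns $\Phi(u_i)$, and let $\Lambda=\operatorname{diag}(\lambda_{i,2t})\succeq\lambda I$. Test Lemma 3(3) on the orthonormal functions that equal $\langle a,u_i\rangle^t/\sqrt{\lambda_{i,2t}}$ on $\mathbb Ru_i$ and vanish elsewhere. This gives
$$\|\Lambda^{1/2}(G-V^\top V)\Lambda^{1/2}\|\le2t\zeta,$$
so $V^\top V\succeq(\gamma/2)I$. Also $N:=N_t=V\Lambda V^\top\succeq(\zeta/2)I$. Hence $V$ is square and invertible. The dimension of $\Phi$ is therefore $M$, and $O=N^{-1/2}V\Lambda^{1/2}$ is orthogonal.

For a $d\times d$ matrix $H$, define
$$T_H=N^{-1/2}\,\nu\big((a^\top Ha)\Phi\Phi^\top\big)\,N^{-1/2}=O\operatorname{diag}(\ell_i^2u_i^\top Hu_i)\,O^\top .$$
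Here $\lambda/m\le\ell_i^2\le1$. For $i\ne j$, we have $\gamma\le1-|\langle u_i,u_j\rangle|^t\le t(1-|\langle u_i,u_j\rangle|)$. Consequently
$$\|\ell_i^2u_iu_i^\top-\ell_j^2u_ju_j^\top\|_F\ge\ell_i^2\sqrt{1-\langle u_i,u_j\rangle^4}\ge\frac\lambda m\sqrt{\frac\gamma t}.$$

Draw $H$ with independent standard Gaussian entries. With probability $0.98$, we have $\|H\|_F\le10d$ and all eigenvalue gaps of $T_H$ are at least $\lambda\sqrt{\gamma/t}/(100m^3)$. Diagonalizing $T_H$ gives the columns $o_i$ of $O$, up to signs and order. As $H'$ ranges over the matrix units, $o_i^\top T_{H'}o_i$ gives the entries of $\ell_i^2u_iu_i^\top$. The leading eigenpair of this matrix is $(\ell_i^2,\pm u_i)$.

Now perform these steps on the estimates of (3). The least eigenvalue of $N$ and every gap used are inverse polynomial in $Q=bdt/(\lambda\gamma\varepsilon)$. The inverse square root is $\mathrm{poly}(1/\zeta)$-Lipschitz on matrices $\succeq(\zeta/4)I$. By the Davis–Kahan theorem, a symmetric perturbation of norm $\xi$ moves a unit eigenvector by at most $3\xi$ divided by its eigenvalue gap. The output error is thus at most $\mathrm{poly}(Q)\,\alpha$, and $\alpha=Q^{-C}$ suffices. ∎

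### A.5 Proof of Theorem 2

We need a standard Doeblin-type bound.

**Lemma 4.** *Let $k$ be a positive semidefinite kernel of finite rank with values in $[\varrho,1]$, where $\varrho>0$, acting on $L^2(\pi)$ for a finite measure $\pi$. Its leading eigenvalue $\theta_1$ is at least $\varrho$ times the mass of $\pi$ and has a positive eigenfunction. Moreover, $\theta_2\le(1-\varrho)\theta_1$.*

*Proof.* A constant test function gives the lower bound. Taking the absolute value of a leading eigenfunction gives a leading eigenfunction $\varphi$, which is positive because $k>0$.

Put $Z=\int\varphi\,d\pi$. Since $k\le1$, we have $\theta_1\varphi\le Z$. Hence $k'(a,a')=k(a,a')-\varrho\theta_1\varphi(a)/Z$ is nonnegative. If $e\perp\varphi$ has eigenvalue $\theta_2$, then $\theta_2e(a')=\int e(a)k'(a,a')\,d\pi(a)$. Take absolute values and integrate against $\varphi(a')$:
$$\theta_2\int|e|\varphi\,d\pi\le(1-\varrho)\theta_1\int|e|\varphi\,d\pi .\qquad∎$$

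Every polynomial that we query is even, so we may reflect shifts and assume that $\nu_i$ is carried by $C_i$. Put
$$g_0=\frac{\theta^2\rho^2}{2\cdot10^7m^3t^2d},\qquad\varepsilon'=\frac{\varepsilon\rho^2}{100t},\qquad\zeta=\frac{\varepsilon'g_0}{100t}.$$
Assumption 4 gives $\chi\le\varepsilon'g_0/100$ and $\chi^2\le\theta^4/512$. Take $\alpha=Q^{-C}$, with $Q=bdt/(\theta\varepsilon)$ and $C$ large enough that Lemma 3 applies and
$$\xi:=2\chi+4t\zeta+\alpha+4\alpha\sqrt{m/\theta}\le\varepsilon'g_0/12.$$

Draw a $d\times d$ matrix $H$ with independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma=1/(200td)$. Put $W(a)=1+a^\top Ha$. With probability $0.99$, $H$ lies in the Frobenius ball $\mathcal B$ of radius $\kappa=1/(20t)$. In that case $|W-1|\le\kappa$ on the unit ball.

On $\bigoplus_iL^2(\nu_i)$, let $\mathcal K$ be the block diagonal operator with kernel $\sqrt{W(a)W(a')}\,\langle a,a'\rangle^t$ on each block. The nonzero eigenvalues $\theta_{i,1}\ge\theta_{i,2}\ge\cdots$ of block $i$ are those of the matrix
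$$\int W(a)\,a^{\otimes t}(a^{\otimes t})^\top d\nu_i ,$$
which is affine in $H$.

**Step 1: each leading eigenvalue is isolated.** For $H\in\mathcal B$, Lemma 4 applied to the measure $W\nu_i$ gives $\theta_{i,1}\ge\theta/2$ and $\theta_{i,1}-\theta_{i,2}\ge\theta^2/2$.

To separate different blocks we use a Wegner-type argument. Fix $i\ne j$ and an index $l$. By averaging over $\nu_i$, choose $u\in C_i$ with $\int\langle u,a\rangle^{2t}d\nu_j\le\chi^2/\lambda$. Move $H$ inside $\mathcal B$ along a line $H_0+y\,uu^\top$.

Ordered eigenvalues of an affine symmetric family are continuous and piecewise analytic. Away from finitely many $y$, each has a unit eigenvector $v$ such that, with $q(a)=\langle v,a^{\otimes t}\rangle^2\le1$, the eigenvalue is $\int Wq$ and its derivative is $\int q\,\langle u,a\rangle^2$.

On block $i$, we have $\langle u,a\rangle^2\ge\rho^2$, so
$$(\log\theta_{i,1})'\ge\frac{\rho^2}{1+\kappa}.$$
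On block $j$, suppose $\theta_{j,l}\ge\theta/4$. Then $\int q\,d\nu_j\ge\theta/8$, and Hölder's inequality gives
$$\frac{\int q\,\langle u,a\rangle^2d\nu_j}{\int q\,d\nu_j}\le\Big(\frac{8\chi^2}{\lambda\theta}\Big)^{1/t}\le2^{-1/t}\rho^2\le\Big(1-\frac1{2t}\Big)\rho^2 .$$
Hence $(\log\theta_{j,l})'\le(1-\frac1{2t})\rho^2/(1-\kappa)$. It follows that
$$\log\theta_{i,1}-\log\max(\theta_{j,l},\theta/4)$$
increases in $y$ at rate at least $\rho^2/(4t)$.

If $|\theta_{i,1}-\theta_{j,l}|\le2g_0$, this function has absolute value at most $8g_0/\theta$. That confines $y$ to an interval of length $64tg_0/(\rho^2\theta)$. Given the component of $H$ orthogonal to $uu^\top$, the coordinate $y$ is Gaussian with standard deviation at least $\sigma$, so its density is at most $1/\sigma$.

Since $\operatorname{tr}\mathcal K\le2m$, only indices $l\le8m/\theta$ matter. A union bound over $(i,j,l)$ gives probability at most
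$$\frac{8m^3}{\theta}\cdot\frac{64tg_0}{\rho^2\theta\sigma}<0.01 .$$
Thus, with probability $0.98$, we have $H\in\mathcal B$ and each $\theta_{i,1}$ is simple and at least $2g_0$ from the rest of the spectrum of $\mathcal K$.

**Step 2: isolated eigenvectors belong to single types.** Define $Jv=\sqrt W\,\langle v,\Phi(\cdot)\rangle$. Then $J^*J=\nu(W\Phi\Phi^\top)$, and (3) gives a symmetric estimate $\hat N$ of it with error at most $\alpha$. Lemma 3(3) and the definition of $\chi$ give
$$\|JJ^*-\mathcal K\|\le2\chi+4t\zeta.$$
By Weyl's inequality, the spectra of $\hat N$ and $\mathcal K$, padded with zeros, can be matched within $\xi$.

The algorithm keeps each unit eigenpair $(\hat\theta,v)$ of $\hat N$ for which $\hat\theta\ge\theta/4$ and $\hat\theta$ is simple and at least $g_0$ from the other eigenvalues. By Step 1, the pair matched to each $\theta_{i,1}$ is kept.

For any kept pair, $\mathcal K$ has exactly one eigenvalue within $g_0/2$ of $\hat\theta$, counted with multiplicity. Since $\mathcal K$ is block diagonal, the corresponding unit eigenfunction $e_*$ lives on a single block. Every block arises in this way.

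Put $e=Jv/\|Jv\|$. We have $\|J\|^2\le2m$, $\|Jv\|^2\ge\theta/8$, and $(JJ^*-\hat\theta)Jv=J(J^*J-\hat N)v$. Hence $\|(\mathcal K-\hat\theta)e\|\le\xi$. After a choice of sign, $\|e-e_*\|\le3\xi/g_0$.

Consider the matrices
$$\Sigma=\int e^2\,aa^\top d\nu=\frac{\nu(W\langle v,\Phi\rangle^2aa^\top)}{\nu(W\langle v,\Phi\rangle^2)},\qquad\Sigma_*=\int aa^\top d\pi ,$$
where $\pi=e_*^2\nu_i$ is a probability measure on the set $C_i$ of that block. They satisfy
$$\|\Sigma-\Sigma_*\|_F\le2\|e-e_*\|\le\varepsilon'/2.$$
The denominator of $\Sigma$ is at least $\theta/8$. For $C$ large, (3) therefore yields a symmetric estimate $\hat\Sigma$ with $\|\hat\Sigma-\Sigma_*\|_F\le\varepsilon'$.

**Step 3: removing duplicates.** For two kept pairs,
$$\langle\Sigma_*,\Sigma_*'\rangle=\iint\langle a,a'\rangle^2d\pi\,d\pi' .$$
If the pairs have the same type, this is at least $\rho^2$.

Suppose they have different types. An eigenfunction with eigenvalue $\theta_*\ge\theta/8$ has the form $e_*=\sqrt{W/\theta_*}\,\langle v_*,a^{\otimes t}\rangle$ on its block, with $|v_*|=1$. So $e_*^2\le16/\theta$, and Jensen's inequality gives
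$$\langle\Sigma_*,\Sigma_*'\rangle\le\Big(\frac{256\chi^2}{\theta^2}\Big)^{1/t}\le\Big(1-\frac1{2t}\Big)\rho^2 .$$
The estimated inner products have error at most $3\varepsilon'<\rho^2/(4t)$. Thresholding them at $(1-\frac1{4t})\rho^2$ groups the kept pairs exactly by type. Keep one pair from each group.

**Step 4: the steering vectors.** Output the leading unit eigenvector of each remaining $\hat\Sigma$.

The matrix $\Sigma_*$ has the same nonzero spectrum as the kernel $\langle a,a'\rangle$ on $L^2(\pi)$. By Lemma 4, its leading gap is at least $\rho^2$, and its leading eigenvector $\bar v$ is proportional to $\int\varphi(a)\,a\,d\pi$ for some $\varphi>0$. Thus $\bar v$ is a normalized weighted mean of $C_i$.

Any weighted mean of $C_i$ has norm at most one and inner product at least $\rho$ with each $a\in C_i$. Hence $\cos(\bar v,a)\ge\rho$. By Davis–Kahan, the output is within $3\varepsilon'/\rho^2\le\varepsilon$ of $\pm\bar v$. The total failure probability is at most $0.03$. ∎

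### A.6 Proofs of the lower bounds

*Proof of Proposition 3.* Let $c\in\{0,1\}^3$ start at zero, and let $F(c)=\frac12(c_1+c_3,\,c_2+c_3)$. The three directions have linearly independent tensor squares.

In context $(x,y)\in[0,1]^2$, concepts 1 and 2 switch on independently at rates $x$ and $y$, and concept 3 stays off. In an extra context $\star$, only concept 3 switches on, at rate one.

The law of a shift is determined by three probabilities: that its first coordinate vanishes, that its second vanishes, and that both vanish. At lag $s$, these are $(e^{-xs},e^{-ys},e^{-(x+y)s})$ in context $(x,y)$, and $(e^{-s},e^{-s},e^{-s})$ in context $\star$. Stack them over the given lags to obtain vectors $P(x,y)$ and $P_\star$.

The coordinates of $P$ and the constant function are linearly independent. Hence the mean $\bar P$ under the uniform law on $[0,1]^2$ lies in the interior of the convex hull of the range of $P$. For small $\beta>0$, the vector $(1-\beta)\bar P+\beta P_\star$ is then a finite mixture of vectors $P(x,y)$. These two mixtures of contexts give the same shift laws at the given lags, but only the first has the direction $(1,1)$. ∎

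*Proof of Proposition 4.* Take $m$ unit vectors in dimension $d=O(\log m)$ with pairwise absolute inner products at most $1/2$. Let $n=\lfloor c\log m\rfloor$, with $c$ small enough that $\binom{d+n}n\le\sqrt m$.

To each $I\subseteq[m]$, associate the entries of $\sum_{i\in I}u_i^{\otimes r}$ for $0\le r\le n$. These are at most $\sqrt m$ distinct coordinates, each in $[-m,m]$. Fewer than $2^m$ cells of side $2^{-m^{1/3}}$ cover this cube, so two sets $I\ne I'$ share a cell. The entry for $r=0$ shows that $|I|=|I'|$, so $I\setminus I'$ is nonempty.

Let each concept start at $0$ and become a fresh uniform sign whenever its clock rings. The two models have $D_s=\sum_{i\in I}c_i(s)u_i$ and $D_s'=\sum_{i\in I'}c_i(s)u_i$.

The $r$-th cumulant of $D_s$ is $\sum_{i\in I}u_i^{\otimes r}$ times a scalar of size at most $r^r$, and the scalar is the same for $D_s'$. For $r\le n$, the moment–cumulant formula therefore gives
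$$\|\mathbb ED_s^{\otimes r}-\mathbb ED_s'^{\otimes r}\|_F\le(nmd)^{O(n)}2^{-m^{1/3}}\le m^{-n}.$$
For $r>n$, the same difference is at most $2m^r$.

Let $\phi$ be the density of $\mathcal N(0,m^4I)$, and let $f_s,f_s'$ be the densities of the two noisy shifts. Expanding the identity $\int\phi(z-x)\phi(z-x')/\phi(z)\,dz=e^{\langle x,x'\rangle/m^4}$ gives
$$\int\frac{(f_s-f_s')^2}\phi=\sum_{r\ge0}\frac{\|\mathbb ED_s^{\otimes r}-\mathbb ED_s'^{\otimes r}\|_F^2}{m^{4r}\,r!}\le4e\,m^{-2n}.$$
The total variation distance is thus $O(m^{-n})$ at every lag. Coupling the samples one at a time shows that any test with constant advantage needs $\Omega(m^n)$ of them. ∎
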